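\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}

\newcommand{\Prop}{\mathbf{Prop}}
\newcommand{\Nom}{\mathbf{Nom}}
\newcommand{\dia}{\diamondsuit}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\N}{\mathfrak{N}}
\newcommand{\nm}[1]{\mathsf{#1}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\tr}{\mathrm{tr}}

\title{Undecidability and Complexity of Interpolant Existence for Two-Dimensional Hybrid Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In basic hybrid logic, every valid implication has an interpolant, provided that the interpolant may use any nominal. We study this notion of interpolant in two dimensions. For hybrid product logic (HPL), it is undecidable whether a valid implication has an interpolant. This holds with one nominal for each dimension, both occurring on both sides, and with modal depth two in each dimension, where depth is counted between satisfaction operators. If one of the two depths is at most one, the problem is decidable. For hybrid dependent product logic (HdPL), the problem is decidable and \textsc{Tower}-complete. It becomes undecidable on decreasing frames.
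\end{abstract}

\section{Introduction}

Hybrid logic adds two devices to modal logic: nominals, which name possible worlds, and satisfaction operators $@_i$, which move the evaluation to the world named $i$. In two dimensions, a world is a pair, such as a day and a building, and a nominal names only one coordinate.

For example, let $i=$ ``It is Monday'' and $a=$ ``This is the library,'' and let $p$, $q$, and $r$ mean ``closed,'' ``unheated,'' and ``crowded.'' If $\dia_1$ is read as ``on some later day,'' we can form the valid implication
\[
 @_i@_a(p\land q)\rightarrow\bigl(\dia_1 i\rightarrow\dia_1@_a(p\lor r)\bigr).
\]
Only a part of the premise is responsible for the conclusion, namely $@_i@_a p$. This formula follows from the premise, implies the conclusion, and uses only the propositional variables common to both. Such a formula is called an \emph{interpolant}. Throughout this paper, an interpolant may use any nominal.

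In one dimension, every valid implication has an interpolant in this sense \cite{tencate}. This fails if the nominals must also be common to both sides \cite{abm}, but the existence of an interpolant is then still decidable \cite{ajmow}; see \cite{jkw} for its computation.

Sano \cite{sano} axiomatized hybrid product logic (HPL), in which the two dimensions are independent, and a version in which one depends on the other, called hybrid dependent product logic (HdPL). Nishimura \cite{nishimura} developed cut-free tableau calculi for HPL, for HdPL, and for HdPL on decreasing frames. A usual application of a cut-free calculus is to extract interpolants from proofs. However, products of modal logics typically lack interpolation \cite{marxareces}. The most we can hope for is thus an algorithm that recognizes the implications having an interpolant. We determine whether there is one for each of the three logics.
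\begin{enumerate}[i)]
 \item For HPL, interpolant existence is undecidable, even for valid implications with one nominal for each dimension and depth two in each dimension (Theorem \ref{thmhpl}). It is decidable if one of the depths is at most one (Theorem \ref{thmdepth}). Depth is counted between satisfaction operators; see Definition \ref{defdepth}.
 \item For HdPL on decreasing frames, it is undecidable (Theorem \ref{thmdec}).
 \item For HdPL, it is decidable and \textsc{Tower}-complete (Theorem \ref{thmtower}). No elementary function bounds the size of the smallest interpolant (Corollary \ref{corsize}).
\end{enumerate}

Interpolant existence has recently been studied for many logics; see the survey \cite{survey}. It is decidable for the guarded and two-variable fragments without constants \cite{jungwolter}. The closest work is that of Kurucz, Wolter, and Zakharyaschev \cite{kwz}, who obtained an elementary upper bound for $\mathbf{S5}\times\mathbf{S5}$ and a non-elementary upper bound for $\mathbf{K}\times\mathbf{S5}$. Undecidability is known for two-variable logic with two equivalence relations and for its guarded fragment with constants \cite{wz}, and for separating formulae with counting by formulae without it \cite{ktwz}.

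One difference from these undecidability results is that our proof for HPL needs no equivalence relation, equality, or counting. Its two nominals occur on both sides, and only as subscripts of $@$. Also, all its implications are valid, so it does not depend on the decision problem for validity, which is left open in \cite{nishimura}. The idea is that one formula links the columns $(1,2),(3,4),\dots$ of a grid, the other links $(2,3),(4,5),\dots$, and only a bisimulation joins the links into a chain.

Section \ref{secsem} gives the semantics and the bisimulation criterion. Section \ref{sechpl} treats HPL and decreasing frames. Sections \ref{secupper} and \ref{seclower} prove the upper and the lower bound for HdPL.

\section{Kripke Semantics and Interpolants}
\label{secsem}

\begin{dfn}
Let $\Prop$, $\Nom_1$, and $\Nom_2$ be disjoint countable sets. \emph{Formulae} are given by
\[
 \varphi::=p\mid i\mid a\mid\neg\varphi\mid\varphi\land\varphi\mid\dia_1\varphi\mid\dia_2\varphi\mid @_i\varphi\mid @_a\varphi,
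\]
where $p\in\Prop$, $i\in\Nom_1$, and $a\in\Nom_2$. The other connectives and $\square_1,\square_2$ are the usual abbreviations.
\end{dfn}

\begin{dfn}
A \emph{d-product frame} consists of non-empty sets $W_1$ of \emph{columns} and $W_2$ of \emph{rows}, a binary relation $R_1$ on $W_1$, and a binary relation $R_2(x)$ on $W_2$ for each $x\in W_1$. It is \emph{decreasing} if $xR_1x'$ implies $R_2(x)\supseteq R_2(x')$. It is a \emph{product frame} if $R_2(x)$ does not depend on $x$.

A \emph{model} adds sets $V(p)\subseteq W_1\times W_2$, columns $i^V$, and rows $a^V$. Each operator has the following \emph{successors} at a \emph{world} $(x,y)$:
\[
\begin{array}{ll}
 \dia_1:\ (x',y)\text{ with }xR_1x', & \qquad @_i:\ (i^V,y),\\
 \dia_2:\ (x,y')\text{ with }yR_2(x)y', & \qquad @_a:\ (x,a^V).
\end{array}
\]
For such an operator $O$, the formula $O\theta$ holds at a world iff $\theta$ holds at one of its $O$-successors. The formulae $p$, $i$, and $a$ hold at $(x,y)$ iff $(x,y)\in V(p)$, $x=i^V$, and $y=a^V$, respectively.
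\end{dfn}

HPL is the logic of product frames, and HdPL is the logic of d-product frames. These two classes and the class of decreasing frames are definable in two-sorted first-order logic. Hence their logics are recursively enumerable (r.e.), and it makes no difference whether frames are required to be countable.

\begin{dfn}
An \emph{interpolant} of $\varphi\rightarrow\varphi'$ over a class of frames is a formula $\chi$ such that $\varphi\rightarrow\chi$ and $\chi\rightarrow\varphi'$ are valid over the class and every propositional variable of $\chi$ occurs in both $\varphi$ and $\varphi'$. \emph{Interpolant existence} is the problem of deciding whether a given implication has an interpolant.
\end{dfn}

\begin{dfn}\label{defdepth}
For $k=1,2$, let $\mathrm{dp}_k(\theta)$ be the greatest number of nested occurrences of $\dia_k$ in $\theta$ that are outside the scope of all $@_s$ with $s\in\Nom_k$. The \emph{$k$-depth} of a formula is the maximum of $\mathrm{dp}_k$ over its subformulae.
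\end{dfn}

For symmetry, we write implications as $\varphi\rightarrow\neg\psi$. Let $\sigma$ consist of the variables common to $\varphi$ and $\psi$ and of all nominals occurring in either. By adding tautologies, we assume that $\sigma$ contains nominals of both sorts. Any other nominal in an interpolant can be replaced by one from $\sigma$, so we need only consider $\sigma$-formulae as interpolants. We ignore symbols that occur in neither formula. A column or row is \emph{named} if a nominal of $\sigma$ denotes it.

\begin{dfn}
A \emph{$\sigma$-bisimulation} is a relation between worlds such that related worlds agree on the symbols in $\sigma$ and, for $O=\dia_1,\dia_2,@_s$ $(s\in\sigma)$, every $O$-successor of either is related to an $O$-successor of the other. We write $w\sim w'$ if some $\sigma$-bisimulation relates $w$ and $w'$. This is an equivalence relation.

A \emph{witness} for $\varphi$ and $\psi$ is a pair of models with designated worlds such that $\M,w\models\varphi$, $\N,w'\models\psi$, and $w\sim w'$.
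\end{dfn}

The following criterion is standard (cf.\ \cite[Theorems 3 and 4]{survey}).

\begin{lem}\label{lemcrit}
If there is a witness over a class of frames, then $\varphi\rightarrow\neg\psi$ has no interpolant over it. The converse holds if the class is first-order definable.
\end{lem}
\begin{proof}
Bisimilar worlds satisfy the same $\sigma$-formulae, which gives the first claim. Suppose that there is no interpolant. By compactness, $\psi$ and all $\sigma$-consequences of $\varphi$ hold at some world $w'$. By compactness again, $\varphi$ and all $\sigma$-formulae true at $w'$ hold at some world $w$. Pass to $\omega$-saturated elementary extensions. There, agreement on all $\sigma$-formulae is a $\sigma$-bisimulation.
\end{proof}

\section{Undecidability for HPL}
\label{sechpl}

\subsection{Recurrences and Their Formulae}

We reduce from a problem on recurrent double sequences (cf.\ \cite{prunescu}).

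\begin{dfn}
A \emph{recurrence} consists of a finite set $T$, distinct $t_0,t_1\in T$, and a function $\delta:T^2\rightarrow T\setminus\{t_0\}$. It defines $\tau:\mathbb{N}^2\rightarrow T$ by $\tau(m,0)=\tau(0,n)=t_0$ and
\[
 \tau(m,n)=\delta\bigl(\tau(m-1,n),\tau(m,n-1)\bigr)\qquad(m,n\geq1).
\]
It \emph{halts} if $t_1$ is a value of $\tau$.
\end{dfn}

\begin{lem}\label{lemrec}
The set of halting recurrences is r.e.-complete.
\end{lem}
\begin{proof}
It is clearly r.e. Take a Turing machine started on a blank two-way tape. Let $\Gamma$ be the set of contents of a cell, including the state if the head is there. Let $\flat$ be the blank, $\gamma_0$ the initial content of cell $0$, and $g:\Gamma^3\rightarrow\Gamma$ the local update rule. We may assume that the machine halts iff a certain $t_1\in\Gamma$ appears.

Put $T=\{t_0\}\cup\Gamma\cup\Gamma^2$, and for $\gamma,\gamma',\gamma''\in\Gamma$ put
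\[
 \delta(t_0,t_0)=\gamma_0,\quad\delta(\gamma,\gamma')=(\gamma,\gamma'),\quad\delta((\gamma,\gamma'),(\gamma',\gamma''))=g(\gamma,\gamma',\gamma'').
\]
An argument $t_0$ is read as $\flat$ beside a letter and as $(\flat,\flat)$ beside a pair. All remaining values are $\flat$. By induction, the entries with $m,n\geq1$ and $m+n=2k+2$ are the cells $-k,\dots,k$ after $k$ steps. The next diagonal lists their adjacent pairs, padded with a blank at each end.
\end{proof}

Fix a recurrence and nominals $i\in\Nom_1$ and $a\in\Nom_2$. In a model, we call the $R_1$-successors of $i^V$ \emph{group columns}, and their successors \emph{leaf columns}. Group rows and leaf rows are defined likewise from $a^V$ and $R_2(i^V)$. A model is \emph{uniform} if $R_2(x)=R_2(i^V)$ for all group and leaf columns $x$. Every product model is uniform.

Our common variables are $\alpha,\beta,q$, and $p^1_t,p^2_t$ for $t\in T$. Intuitively, $p^1_t$ and $p^2_t$ say that the left and the lower neighbour, respectively, have the value $t$. The variables $A,B$ will occur only in $\varphi$, and $A',B'$ only in $\psi$. For $k=1,2$, put $\bar k=3-k$ and
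\begin{gather*}
 @^1=@_i,\qquad @^2=@_a,\qquad \forall_k=@^k\square_k\square_k,\qquad \exists_k=@^k\dia_k\dia_k,\\
 X^k=@^{\bar k}X,\qquad \nm{val}_t=\bigvee\{p^1_s\land p^2_{s'}\mid\delta(s,s')=t\}.
\end{gather*}
Thus $X^1$ is a property of columns and $X^2$ is a property of rows. We call a leaf with this property an \emph{$X$-leaf}. Let $\nm{one}$ say that exactly one $p^1_t$ and exactly one $p^2_t$ hold. We define:
\begin{align*}
 \nm{Cell}&=\forall_1\forall_2(\nm{one}\land\neg\nm{val}_{t_1}),\\
 \nm{Start}_k&=@^{\bar k}\exists_k(A^k\land\forall_{\bar k}\,p^k_{t_0}),\\
 \nm{Copy}_k(\gamma,X)&=@^{\bar k}\bigl(\dia_{\bar k}\gamma\land\square_{\bar k}(\gamma\rightarrow\forall_k(q\leftrightarrow X^k))\bigr),\\
 \nm{Pair}_k(X,Y)&=@^{\bar k}@^k\square_k(\dia_kX^k\rightarrow\dia_kY^k)\\
 &\quad\land @^k\forall_{\bar k}\square_k\bigwedge_{t\in T}\bigl(\dia_k(X^k\land\nm{val}_t)\rightarrow\square_k(Y^k\rightarrow p^k_t)\bigr).
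\end{align*}
For example, $\nm{Copy}_1(\alpha,A)$ finds a row flagged by $\alpha$ in the current column and says that the $A$-leaves are the leaf columns that satisfy $q$ in that row. $\nm{Pair}_1(A,B)$ says that a group with an $A$-leaf has a $B$-leaf, and that the latter acts as the right neighbour of the former in every leaf row. Finally, put
\begin{align*}
 \varphi&=\nm{Cell}\land\bigwedge_{k=1,2}\bigl(\nm{Copy}_k(\alpha,A)\land\nm{Copy}_k(\beta,B)\land\nm{Pair}_k(A,B)\land\nm{Start}_k\bigr),\\
 \psi&=\nm{Cell}\land\bigwedge_{k=1,2}\bigl(\nm{Copy}_k(\alpha,A')\land\nm{Copy}_k(\beta,B')\land\nm{Pair}_k(B',A')\bigr).
\end{align*}

\subsection{Correctness of the Reduction}

\begin{lem}\label{lemvalid}
$\varphi\rightarrow\neg\psi$ holds at every world of a uniform model.
\end{lem}
\begin{proof}
Suppose that $\varphi\land\psi$ holds somewhere. By $\nm{Copy}_1$, the $A$-leaf columns are the $A'$-leaf columns, and likewise for $B$ and $B'$. Take an $A$-leaf column $x$ given by $\nm{Start}_1$, a $B$-leaf $x'$ in the same group, and a leaf row $y$, which exists by $\nm{Start}_2$. By $\nm{Cell}$, $(x',y)$ satisfies $\nm{val}_t$ for some $t\neq t_0$. By $\nm{Pair}_1(B',A')$, $(x,y)$ satisfies $p^1_t$. It also satisfies $p^1_{t_0}$, contrary to $\nm{Cell}$.
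\end{proof}

\begin{lem}\label{lemchain}
If there is a witness consisting of uniform models, then the recurrence does not halt.
\end{lem}
\begin{proof}
Let $\M,w$ and $\N,w'$ be the witness. For columns of either model, write $x\approx x'$ if $(x,a^V)\sim(x',a^V)$, where $a^V$ is taken in the respective model. For rows, write $y\approx y'$ if $(i^V,y)\sim(i^V,y')$. Using $@_a$ and $@_i$, we see that bisimilar worlds have equivalent columns and equivalent rows. We need two facts, each of which also holds with rows and columns exchanged.
\begin{enumerate}[a)]
 \item \emph{A class of columns contains an $A$-leaf of $\M$ iff it contains an $A'$-leaf of $\N$, and likewise for $B$ and $B'$.}

 Let $x$ be an $A$-leaf of $\M$. By $\nm{Copy}_1(\alpha,A)$, the moves $@_a,\dia_2$ lead from $w$ to a world with $\alpha$, and the moves $@_i,\dia_1,\dia_1$ lead on to a world with $q$ in column $x$. The matching path from $w'$ ends in a leaf column $x'\approx x$. It is an $A'$-leaf by $\nm{Copy}_1(\alpha,A')$. The other cases are the same. For rows, the last two moves are made in a group column, so uniformity applies.

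 \item \emph{If $x\approx x'$ are leaf columns and $y$ is a leaf row in the model of $x$, then $(x,y)\sim(x',y')$ for some leaf row $y'\approx y$.}

 By uniformity, two $\dia_2$-moves lead from $(x,a^V)$ to $(x,y)$, and the matching moves from $(x',a^V)$ end in a leaf row.
\end{enumerate}

Let $\xi_1$ be the class of an $A$-leaf given by $\nm{Start}_1$. If $m$ is odd and $\xi_m$ contains an $A$-leaf of $\M$, let $\xi_{m+1}$ be the class of a $B$-leaf in the same group. By a), it contains a $B'$-leaf of $\N$. Let $\xi_{m+2}$ be the class of an $A'$-leaf in the same group as that leaf. By a), it contains an $A$-leaf of $\M$, so we can continue. Define classes of rows $\eta_1,\eta_2,\dots$ in the same way.

We show by induction on $m+n$ that $(x,y)\models\nm{val}_{\tau(m,n)}$ whenever $x\in\xi_m$ and $y\in\eta_n$ are leaves of the same model. By symmetry, it suffices to show that $(x,y)\models p^1_{\tau(m-1,n)}$. If $m=1$, this follows from b) and $\nm{Start}_1$. Otherwise, let $x^-\in\xi_{m-1}$ and $x^+\in\xi_m$ be the two leaves used to define $\xi_m$. By b), $(x,y)\sim(x^+,y')$ for a leaf $y'\in\eta_n$. By the induction hypothesis, $(x^-,y')\models\nm{val}_{\tau(m-1,n)}$. By $\nm{Pair}_1$, $p^1_{\tau(m-1,n)}$ holds at $(x^+,y')$, and hence at $(x,y)$.

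Every $\xi_m$ and every $\eta_n$ contains a leaf of $\M$. Therefore, $\nm{Cell}$ gives $\tau(m,n)\neq t_1$.
\end{proof}

\begin{lem}\label{lemgrid}
If the recurrence does not halt, then there is a witness consisting of product models.
\end{lem}
\begin{proof}
We use one model $F\times F$ with two designated worlds. The frame $F$ has a root $o$, groups $(c,d)\in\mathbb{Z}^2$, leaves $(c,d,m)$ with $m\geq1$, and two isolated points $s_0,s_1$. Its edges are
\[
 o\rightarrow(c,d)\rightarrow(c,d,m)\rightarrow o.
\]
Both nominals denote $o$. At $((c,d,m),(c',d',n))$, we make $p^1_{\tau(m-1,n)}$ and $p^2_{\tau(m,n-1)}$ true. The remaining true variables are as follows, with the two coordinates taken in either order:
\[
\begin{array}{l|l}
 \text{coordinates}&\text{true variables}\\\hline
 (c,d,m)\text{ and }(c',d')&q\text{ if }m=2c+d'\\
 s_j\text{ and }(c,d)&\alpha\text{ if }d=2j+1;\ \ \beta\text{ if }d=2\\
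 (c,d,m)\text{ and }o&A\text{ if }m=2c+1;\ \ B,B'\text{ if }m=2c+2;\ \ A'\text{ if }m=2c+3
\end{array}
\]
Then $\varphi$ holds at $(s_0,s_0)$ and $\psi$ holds at $(s_1,s_1)$. Indeed, $\nm{Copy}$ is read off the table, and $\nm{Start}$ is satisfied by the leaf $(0,0,1)$. Each $\nm{Pair}$ links an index $m$ with $m+1$, and $\nm{Cell}$ holds since the recurrence does not halt.

It remains to show that $(s_0,s_0)\sim(s_1,s_1)$. For $u,v\in\mathbb{Z}$, the \emph{shift} $S_{u,v}$ fixes $o$ and replaces $(c,d)$ by $(c+u,d+2v)$ in groups and leaves. Let $K$ be the set of worlds with no coordinate $s_0$ or $s_1$. It is closed under all successors. The map
\[
 (x,y)\mapsto(S_{u,-v}\,x,\ S_{v,-u}\,y)
\]
is an automorphism of $K$ with respect to $\sigma$, since it preserves the last index of each leaf and the sums $2c+d'$ in the table. Let $Z$ consist of the following pairs:
\begin{enumerate}[i)]
 \item a world of $K$ and its image under such a map;
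 \item $(x,s_0)$ and $(x',s_1)$, where $x'$ is a shift of $x\notin\{s_0,s_1\}$ and the two worlds agree on $\alpha$ and $\beta$; and the same with the coordinates exchanged;
 \item $(s_0,s_0)$ and $(s_1,s_1)$.
\end{enumerate}
Related worlds agree on $\sigma$, and pairs of kind i) have matching successors. The pair of kind iii) has only $@$-successors, which form pairs of kind ii).

Consider $(x,s_0)$ and $(x',s_1)$ of kind ii). They have no $\dia_2$-successors. The move $@_a$ gives a pair of kind i), and $@_i$ gives one of kind ii). If $x\neq o$, their $\dia_1$-successors satisfy neither $\alpha$ nor $\beta$ and are matched by the shift. If $x=o$, we match the group $(c,d)$ with $(c,d+2)$ when $d$ is odd, and with itself when $d$ is even. This bijection respects $\alpha$ and $\beta$. Therefore, $Z$ is a $\sigma$-bisimulation.
\end{proof}

\begin{thm}[undecidability]\label{thmhpl}
Interpolant existence for HPL is r.e.-complete. It remains so for valid implications of $1$-depth and $2$-depth two that have one nominal of each sort, both occurring on both sides.
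\end{thm}
\begin{proof}
The problem is r.e.\ because validity is. By Lemma \ref{lemvalid}, $\varphi\rightarrow\neg\psi$ is valid, and it has the stated form. By Lemmas \ref{lemcrit}, \ref{lemchain}, and \ref{lemgrid}, it has an interpolant iff the recurrence halts. Now apply Lemma \ref{lemrec}.
\end{proof}

\subsection{Decreasing Frames}

\begin{thm}\label{thmdec}
Let $\mathcal{C}$ be a class of decreasing frames that contains all product frames. Then interpolant existence over $\mathcal{C}$ is undecidable, even for valid implications. For the class of all decreasing frames, it is r.e.-complete.
\end{thm}
\begin{proof}
Add the conjunct $@_i\square_1(\dia_1\top\land\square_1\dia_1 i)$ to $\varphi$ and $\psi$. It puts every group and leaf column on an $R_1$-cycle through $i^V$, so a decreasing model of it is uniform. Hence the new implication is valid over $\mathcal{C}$. If the recurrence halts, Lemmas \ref{lemchain} and \ref{lemcrit} give an interpolant over all decreasing frames, and hence over $\mathcal{C}$. Otherwise there is none, since the model of Lemma \ref{lemgrid} satisfies the new conjunct.
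\end{proof}

\section{Decidability for HdPL}
\label{secupper}

Put $N_0=1$ and $N_{k+1}=2^{N_k}$. The class \textsc{Tower} consists of the problems decidable in time $N_{e(n)}$ for an elementary function $e$. Completeness is understood under elementary reductions \cite{schmitz}.

We turn an arbitrary witness into a finite one in three steps. Let $\Phi$ be the set of subformulae of $\varphi$ and $\psi$, and let $d_k$ be the $k$-depth of $\varphi\land\psi$. The \emph{$\Phi$-type} of a world is the set of members of $\Phi$ true there. We call a number \emph{bounded} if it is at most $N_{e(n)}$, where $n$ is the length of $\varphi\land\psi$ and $e$ is a polynomial independent of the formulae.

\begin{dfn}
A model is \emph{layered} if its columns have levels in $\{0,\dots,d_1\}$ and its rows have levels in $\{0,\dots,d_2\}$, named elements have level $0$, and every edge of $R_1$ or of an $R_2(x)$ that ends in an unnamed element raises the level by one.
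\end{dfn}

\begin{lem}\label{lemlayer}
If there is a witness, then there is a layered one.
\end{lem}
\begin{proof}
We change each model as follows. The new columns are the named columns, the pairs $(x,m)$ with $x$ unnamed and $1\leq m\leq d_1$, and $(x_0,0)$ if the designated column $x_0$ is unnamed. The second component is the level. Each new column lies over an old one. If $xR_1x'$, then a column of level $m<d_1$ over $x$ has the successor $x'$ if $x'$ is named, and $(x',m+1)$ otherwise. Columns of level $d_1$ have no successors. Rows are treated likewise, using $d_2$ and, in a column over $x$, the relation $R_2(x)$. Variables are evaluated as at the underlying world.

By induction on $\theta\in\Phi$, a world with levels $(m,n)$ agrees on $\theta$ with its underlying world whenever $m+\mathrm{dp}_1(\theta)\leq d_1$ and $n+\mathrm{dp}_2(\theta)\leq d_2$. Since all nominals are in $\sigma$, a bisimulation matches named elements with named ones. Hence having equal levels and bisimilar underlying worlds is a $\sigma$-bisimulation. We designate the worlds with levels $(0,0)$ over the old designated worlds.
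\end{proof}

From now on, each row $y$ has a label $\lambda(y)$ that determines its level. Until Theorem \ref{thmdepth}, the label is just the level.

The next step is where dependence matters: we permute the rows inside a copy of a model, which would in general destroy a product frame. The use of sets of types of bisimilar points follows \cite{ajmow,jungwolter,kwz}.

\begin{lem}\label{lemsym}
If there is a layered witness, then there is one in which $\sim$ has a bounded number of classes.
\end{lem}
\begin{proof}
For rows of either model, write $y\approx y'$ if $(i^V,y)\sim(i^V,y')$ for some, equivalently all, $i\in\sigma\cap\Nom_1$. Let $t(y)$ record the model of $y$, its label, and the $\Phi$-types of all $(i^V,y)$. Put $\rho(y)=\{t(y')\mid y'\approx y\}$. For each model, let $G$ be the group of permutations of its rows that preserve $t$ and $\rho$. These permutations fix the named rows. We observe:
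\[
 \text{if }\rho(y)=\rho(y'),\text{ then }y'=gy''\text{ for some }y''\approx y\text{ and }g\in G.\tag{$*$}
\]
Indeed, $t(y')\in\rho(y)$ gives a row $y''\approx y$ with $t(y'')=t(y')$. Since also $\rho(y'')=\rho(y')$, we can take the transposition of $y''$ and $y'$.

We keep the rows and the named columns. Each unnamed column $x$ is replaced by distinct copies $gx$ $(g\in G)$ of the same level. Put $gx=x$ for named $x$, and $g(x,y)=(gx,gy)$. The new edges are
\[
 gx\,R_1\,gx'\ \text{ for }xR_1x',\qquad gy\,R_2(gx)\,gy'\ \text{ for }yR_2(x)y'.
\]
Every new world has a representation $gw$. It is unique in an unnamed column. In a named column, the possible old worlds $w$ have rows with equal $t$ and $\rho$, so they have equal $\Phi$-types. Thus we may evaluate variables at $gw$ as at $w$. The $O$-successors of a new world are exactly the worlds $gv$ such that $gw$ represents it and $v$ is an $O$-successor of $w$. By induction, $gw$ and $w$ have the same $\Phi$-type.

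On the union of the two new models, let $Z=\{(gw,g'w')\mid w\sim w'\}$. If $vZv'$, then for \emph{every} representation $v=gw$ there is a representation $v'=g'w'$ with $w\sim w'$. In an unnamed column, this follows from uniqueness. In a named column, the rows of $w$, $v$, and $v'$ have the same $\rho$, and we apply $(*)$. Hence $Z$ is a $\sigma$-bisimulation, and we again have a layered witness. By $(*)$, the class of a world $(i^V,y)$ now depends only on $i$ and $\rho(y)$.

We count the classes in the unnamed columns of level $m$, by downward induction on $m$. For a world in such a column, define its \emph{profile} by downward induction on the level of its row. The profile records:
\begin{itemize}
 \item the true symbols of $\sigma$, and the sets of classes of the $\dia_1$-successors and of the $@_i$-successors for each $i$;
 \item the nominals $a$ that hold at some $\dia_2$-successor;
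 \item the set of profiles of the $\dia_2$-successors in unnamed rows.
\end{itemize}
The classes in the first item have already been counted. Relate two worlds if they have the same profile and, for each $a$, so do their $@_a$-successors. The union of this relation and $\sim$ is a $\sigma$-bisimulation, so these profiles determine the class. Each pair of a column level and a row level adds a constant number of exponentials to the count. Therefore, the total is bounded.
\end{proof}

The last step uses runs, as in the quasimodel method \cite{gkwz}.

\begin{lem}\label{lemfinite}
If there is a witness as in Lemma \ref{lemsym}, then there is one of bounded size.
\end{lem}
\begin{proof}
We treat each model separately. Let $s(w)$ be the pair of the $\Phi$-type and the $\sim$-class of $w$. Call the named columns and the designated column \emph{roots}. Put
\[
 \tp(x,y)=\bigl(s(x,y),\kappa(y)\bigr),\quad\text{where }\kappa(y)=\bigl(\lambda(y),(s(z,y))_{z\text{ a root}}\bigr).
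\]
For each value $\zeta$ of $\tp$ in column $x$, fix a row $y_{x,\zeta}$ with $\tp(x,y_{x,\zeta})=\zeta$.

We build a forest whose nodes $u$ have origins $\hat u\in W_1$. We start with the roots, each being its own origin. Let $\hat u=x$. For each value $\zeta$ in column $x$ and each value $\zeta'=\tp(x',y_{x,\zeta})$ with $xR_1x'$ and $x'$ unnamed, give $u$ two children whose origin is one such $x'$. We call them the \emph{$(\zeta,\zeta')$-twins}. Levels increase along the forest, so its size is bounded.

A \emph{run} $r$ assigns to each node $u$ a value of $\tp$ in column $\hat u$, such that:
\begin{enumerate}[i)]
 \item all $r(u)$ have the same second component;
 \item for each child $u'$ of $u$, some row $y$ has $r(u)=\tp(\hat u,y)$ and $r(u')=\tp(\hat u',y)$;
 \item of each pair of $(r(u),\zeta')$-twins below $u$, at least one is assigned $\zeta'$.
\end{enumerate}
For all $u$ and $y$, some run has $r(u)=\tp(\hat u,y)$. To see this, use the row $y$ at all roots and on the path to $u$. Then proceed downwards, using the row $y_{\hat v,r(v)}$ at all unassigned children of a node $v$. Condition iii) holds because at most one twin lies on the path. A run whose $\Phi$-type contains $a$ at one node contains it at all nodes, by i). So there is exactly one such run, namely $u\mapsto\tp(\hat u,a^V)$.

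The new columns are the nodes, and the new rows are the runs. The $R_1$-successors of $u$ are its children and the named $R_1$-successors of $\hat u$. We put $rR_2(u)r'$ iff $r(u)=\tp(\hat u,y)$ and $r'(u)=\tp(\hat u,y')$ for some $yR_2(\hat u)y'$. Nominals denote the corresponding roots and runs. Let $f(u,r)$ be the first component of $r(u)$, and evaluate variables according to its $\Phi$-type. Then nominals also agree with this $\Phi$-type.

For every operator $O$, we have the following:
\begin{enumerate}[a)]
 \item The $f$-value of each $O$-successor of $(u,r)$ is $s(v)$ for an $O$-successor $v$ of some $w$ with $s(w)=f(u,r)$.
 \item For each $O$-successor $v$ of $w=(\hat u,y_{\hat u,r(u)})$, some $O$-successor of $(u,r)$ has the $f$-value $s(v)$.
\end{enumerate}
For moves to named columns, both claims follow from i). For moves to children, they follow from ii) and iii). For $\dia_2$, they follow from the definition of $R_2(u)$ and the existence of runs. For $@_a$, they follow from the description of the named run.

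By a), b), and induction, the $\Phi$-type of $(u,r)$ is the one in $f(u,r)$. By a) and b) again, relating $(u,r)$ to all members of the class in $f(u,r)$ is a $\sigma$-bisimulation. We designate a world whose $f$-value is the $s$-value of the old designated world.
\end{proof}

\begin{thm}[decidability]\label{thmupper}
Interpolant existence for HdPL is in \textsc{Tower}.
\end{thm}
\begin{proof}
By Lemmas \ref{lemcrit} and \ref{lemlayer}--\ref{lemfinite}, there is no interpolant iff there is a witness of bounded size. We check all candidates.
\end{proof}

The same construction shows that the depths in Theorem \ref{thmhpl} are optimal.

\begin{thm}\label{thmdepth}
Interpolant existence for HPL is decidable for implications whose $1$-depth or $2$-depth is at most one.
\end{thm}
\begin{proof}
By symmetry, let $d_2\leq1$. We check that the three steps preserve product frames. Lemma \ref{lemlayer} does so. After it, all edges of $R_2$ start at rows of level $0$, which are named or designated. Let $\lambda(y)$ record the level of $y$, its $R_2$-predecessors, and $y$ itself if its level is $0$. Then whether $yR_2y'$ depends only on $\lambda(y)$ and $\lambda(y')$. Hence every $g\in G$ in Lemma \ref{lemsym} preserves $R_2$. In Lemma \ref{lemfinite}, the label is constant along each run, so $R_2(u)$ does not depend on $u$.
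\end{proof}

\section{The Lower Bound for HdPL}
\label{seclower}

We first define programs that inspect trees and show that they can count up to $N_h$. Then we let the two models of a witness execute a program in turns.

\subsection{Tree Programs}

A \emph{tree} is defined inductively as a pair of a bit and a finite set of trees, its \emph{children}.

\begin{dfn}
A \emph{program} with $r$ registers has finitely many states, one of which is initial, and finitely many \emph{clauses} for each state. A clause consists of
\begin{itemize}
 \item a set of permitted bits,
 \item at most one \emph{step} $(\heartsuit,Q',f)$, where $\heartsuit\in\{\dia,\square\}$,
 \item some \emph{jumps} $(s,Q',f)$ with pairwise distinct $s\in\{1,\dots,2r\}$.
\end{itemize}
Each step or jump has its own target state $Q'$ and injection $f:\{1,\dots,r\}\rightarrow\{1,\dots,2r\}$. The program has \emph{height} $h$ if its states have ranks in $\{0,\dots,h\}$ and every step lowers the rank.

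A \emph{configuration} $(Q,t,\pi_1,\dots,\pi_r)$ consists of a state, a tree $t$ called the \emph{head}, and $r$ further trees. A set $X$ of configurations is \emph{closed} if for each member there are a clause of $Q$ and \emph{guessed} trees $\pi_{r+1},\dots,\pi_{2r}$ such that, with $\pi_f=(\pi_{f(1)},\dots,\pi_{f(r)})$:
\begin{enumerate}[i)]
 \item the bit of $t$ is permitted;
 \item for the step, $(Q',t',\pi_f)\in X$ for some ($\dia$) or every ($\square$) child $t'$ of $t$;
 \item for each jump, $(Q',\pi_s,\pi_f)\in X$.
\end{enumerate}
A configuration is \emph{true} if it belongs to a closed set. The program \emph{accepts} if some configuration with the initial state is true.
\end{dfn}

We write programs as equations, read as a greatest fixed point. Their right-hand sides are built from bit tests $\nm{bit}_0,\nm{bit}_1$, the connectives $\top,\bot,\land,\lor$, guesses $\exists\pi$, steps $\dia\theta,\square\theta$, and jumps $\pi{:}\,\theta$. Each $\theta$ after a step or jump becomes a state whose registers hold its free variables. Its clauses come from its disjunctive normal form.

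A predicate $P$ that does not depend on the head is called by $\exists\nu\,(\nu{:}\,P)$ with a fresh $\nu$. The same device separates two jumps to the same register. So we only have to ensure that no conjunction contains two steps.

\begin{lem}\label{lemprog}
Acceptance of programs, given with their height in unary, is \textsc{Tower}-hard.
\end{lem}
\begin{proof}
We use nested binary numerals in the manner of Stockmeyer \cite{stockmeyer}. Every tree is a $0$-numeral of value $0$. A tree is a $(k+1)$-numeral of value $n<N_{k+1}$ if all its children are $k$-numerals, every value $j<N_k$ occurs among them, and the bit of each child of value $j$ is the $j$-th binary digit of $n$.

By induction on $k$, we program a predicate $\nm{Num}_k(\pi)$ that holds iff $\pi$ is a $k$-numeral. We also program the following predicates, which need to be correct only on $k$-numerals:
\begin{itemize}
 \item $\nm{Eq}_k(\pi)$ and $\nm{Ne}_k(\pi)$: the values of the head and of $\pi$ are equal, or different;
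 \item $\nm{Zero}_k(\pi)$ and $\nm{Max}_k(\pi)$: the value of $\pi$ is $0$, or $N_k-1$;
 \item $\nm{Succ}_k(\pi,\pi')$: the value of $\pi'$ is that of $\pi$ plus one.
\end{itemize}
For $k=0$, $\nm{Ne}$ and $\nm{Succ}$ are $\bot$, and the others are $\top$.

Once the predicates with index $m$ are available, a finite automaton can \emph{scan} the values $j=0,\dots,N_m-1$. Let its transitions $(c,\theta,c')$ be labelled by conditions that do not depend on the head and depend on $j$ only through its value. Omitting parameters, put
\[
 S_c(j)=\bigvee_{(c,\theta,c')}\Bigl(\theta(j)\land\bigl(\nm{End}_{c'}(j)\lor\exists j'(\nm{Num}_m(j')\land\nm{Succ}_m(j,j')\land S_{c'}(j'))\bigr)\Bigr).
\]
Here $\nm{End}_{c'}$ is $\nm{Max}_m$ if $c'$ is final, and $\bot$ otherwise. The value of $j$ increases at each call, so the recursion ends. Hence $\exists j(\nm{Num}_m(j)\land\nm{Zero}_m(j)\land S_{c_0}(j))$, with $c_0$ initial, says that the automaton accepts. A one-state scan expresses ``$\theta(j)$ for all values $j<N_m$,'' which we write as $\forall^m j\,\theta(j)$.

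Now we pass to $k+1$. Below, $b$ ranges over $\{0,1\}$.
\begin{align*}
 \nm{Dig}^b(\pi,j)&=\pi{:}\,\dia(\nm{bit}_b\land\nm{Eq}_k(j)),\\
 \nm{Eq}_{k+1}(\pi)&=\square\,\exists j\bigvee_b\bigl(\nm{bit}_b\land\nm{Eq}_k(j)\land\nm{Num}_k(j)\land\nm{Dig}^b(\pi,j)\bigr),\\
 \nm{Ne}_{k+1}(\pi)&=\dia\,\exists j\bigvee_b\bigl(\nm{bit}_b\land\nm{Eq}_k(j)\land\nm{Num}_k(j)\land\nm{Dig}^{1-b}(\pi,j)\bigr),\\
 \nm{Num}_{k+1}(\pi)&=\bigwedge_{m\leq k}\forall^m j\,\Bigl(\bigl(\pi{:}\,\square^{k-m}\dia\,\nm{Eq}_m(j)\bigr)\\
 &\qquad\qquad\qquad\land\bigl(\pi{:}\,\square^{k-m}\bigvee_b\square(\nm{bit}_b\lor\nm{Ne}_m(j))\bigr)\Bigr).
\end{align*}
On numerals, $\nm{Dig}^b(\pi,j)$ says that the $j$-th digit of $\pi$ is $b$. So $\nm{Eq}_{k+1}$ and $\nm{Ne}_{k+1}$ are correct. For $\nm{Num}_{k+1}$, suppose that all nodes of depth $k+1-m$ in $\pi$ are $m$-numerals, which is trivial for $m=0$. Then the $m$-th conjunct says exactly that all nodes of depth $k-m$ are $(m+1)$-numerals. Induction on $m$ gives correctness.

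The predicates $\nm{Zero}_{k+1}$ and $\nm{Max}_{k+1}$ are $\forall^k j\,\nm{Dig}^0(\pi,j)$ and $\forall^k j\,\nm{Dig}^1(\pi,j)$. Finally, $\nm{Succ}_{k+1}$ scans the pairs of digits of $\pi$ and $\pi'$ for the pattern $(1,0)^*(0,1)((0,0)\cup(1,1))^*$. No conjunction contains two steps, and the predicates with index at most $h$ have height $h$.

Counter machines simulate Turing machines with elementary overhead \cite{minsky}. Thus every problem in \textsc{Tower} reduces to acceptance by a halting deterministic counter machine whose counters start at $0$ and stay below $N_h$, with $h$ given in unary. We keep the counters as $h$-numerals in registers. The initial values and all new values are guessed and checked by $\nm{Num}_h$ together with $\nm{Zero}_h$ or $\nm{Succ}_h$. A zero test is the disjunction of $\nm{Zero}_h$ and the existence of a predecessor. The accepting and rejecting states are $\top$ and $\bot$. This program has height $h$, is constructed in elementary time, and accepts iff the machine does.
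\end{proof}

\subsection{Executing a Program in Two Models}

Fix a program of height $h$ with initial state $Q_0$. We call the columns one, two, and three $R_1$-steps from $i^V$ \emph{workspaces}, \emph{holders}, and \emph{tree columns}. Trees are drawn by $R_2$ inside tree columns, with the bit given by a variable $p$.

The other common variables are \emph{flags} $Q^0,Q^1$ for each state $Q$ and \emph{tags} $e_0,\dots,e_r$. A configuration is shown in one row of a workspace. The flag gives its state, $e_0$ points to the holder of the head, and $e_j$ points to the holder of register $j$. We shall define formulae $\varphi_0$ and $\varphi_1$, where $\varphi_\varepsilon$ executes the configurations flagged $Q^\varepsilon$ and shows their successors with the opposite superscript.

Each $\varphi_\varepsilon$ has its own copies of the variables $m_1,\dots,m_{2r}$ and of a variable $g_\omega$ for each step or jump $\omega$. Put $\mu_s=@_am_s$, which is a property of columns, and $[\theta]\chi=\square_1(\theta\rightarrow\square_1\chi)$. For a clause $C$, let $\nm{Exec}(C)$ be the conjunction of:
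\begin{itemize}
 \item $\square_1(e_j\rightarrow\mu_j)$ for $1\leq j\leq r$, and $\dia_1(\mu_s\land\dia_1@_a\dia_2\top)$ for $r<s\leq2r$;
 \item $[e_0]\theta$, where $\theta$ says that the bit given by $p$ is permitted;
 \item $[e_0]\heartsuit_2g_\omega$ for the step $\omega=(\heartsuit,Q',f)$, if there is one;
 \item $[\mu_s]@_a\square_2g_\omega$ for each jump $\omega=(s,Q',f)$.
\end{itemize}
For a step or jump $\omega$ with target $Q'$ and injection $f$, put
\[
 \nm{Post}_\varepsilon(\omega)=\dia_1\dia_1g_\omega\rightarrow(Q')^{1-\varepsilon}\land\square_1\Bigl((\dia_1g_\omega\rightarrow e_0)\land\bigwedge_{j=1}^r(\mu_{f(j)}\rightarrow e_j)\Bigr).
\]
Let $L$ be the prefix $@_i\dia_1\dia_1\dia_1\dia_2$. For $0\leq n\leq h$ and a flag $F$, put
\begin{multline*}
 \nm{Show}_n(F,\chi_0,\dots,\chi_r)=\\
 @_aL^{h+1-n}@_i\dia_1\Bigl(F\land\dia_1(e_0\land\dia_1\chi_0)\land\bigwedge_{j=1}^r\dia_1(e_j\land\dia_1@_a\dia_2\chi_j)\Bigr).
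\end{multline*}
Finally, put
\begin{align*}
 \nm{Inv}_\varepsilon&=@_i\square_1\Bigl(\bigwedge_Q\bigl(Q^\varepsilon\rightarrow\bigvee_{C\text{ a clause of }Q}\nm{Exec}(C)\bigr)\land\bigwedge_\omega\nm{Post}_\varepsilon(\omega)\Bigr),\\
 \varphi_\varepsilon&=\nm{Show}_h(Q_0^0,\top,\dots,\top)\land\bigwedge_{n=1}^{h+1}\neg @_aL^n\neg\nm{Inv}_\varepsilon.
\end{align*}
We add tautologies so that $p$ and all flags and tags occur in both formulae.

\begin{lem}\label{lemexec}
If there is a witness for $\varphi_0$ and $\varphi_1$, then the program accepts.
\end{lem}
\begin{proof}
Let $\M_0$ and $\M_1$ be its models. For a world $w$, let $\tr_n(w)$ be the tree whose bit is given by $p$ and whose children are the trees $\tr_{n-1}(v)$ for the $\dia_2$-successors $v$ of $w$. For $n=0$ there are no children. There are finitely many possible values $t$ of $\tr_n$, and each is defined by a formula $\chi^n_t$ in $p$ and $\dia_2$. Let $Y_n$ be the set of rows reached by the prefix $@_aL^n$. Then $\nm{Inv}_\varepsilon$ holds in $\M_\varepsilon$ in all rows of $Y_1\cup\dots\cup Y_{h+1}$.

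Let $X$ be the set of configurations $(Q,t,\pi_1,\dots,\pi_r)$ such that
\[
 \nm{Show}_n(Q^\varepsilon,\chi^n_t,\chi^h_{\pi_1},\dots,\chi^h_{\pi_r})
\]
is true at the designated worlds for some $\varepsilon$ and some $n$ between the rank of $Q$ and $h$. This is a $\sigma$-formula, so the two models agree on it. The set $X$ contains a configuration with state $Q_0$. We show that it is closed.

Take a member of $X$, with its $\varepsilon$ and $n$, and work in $\M_\varepsilon$. We obtain a row $y\in Y_{h+1-n}$, a workspace $z$ with $Q^\varepsilon$ at $(z,y)$, and paths $zR_1u_jR_1x_j$ with $e_j$ at $(u_j,y)$. Moreover, $t=\tr_n(x_0,y)$, and for $j\geq1$ there are rows $y_j$ with $a^VR_2(x_j)y_j$ and $\pi_j=\tr_h(x_j,y_j)$. Some $\nm{Exec}(C)$ holds at $(z,y)$. It supplies $u_s,x_s,y_s$ for $r<s\leq2r$, and we guess $\pi_s=\tr_h(x_s,y_s)$. Every $u_s$ with $s\geq1$ satisfies $\mu_s$, and the bit of $t$ is permitted.

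If $C$ has a step $\omega$, then $n\geq1$, and $g_\omega$ holds at some or all $\dia_2$-successors $(x_0,y')$ of $(x_0,y)$, as the step requires. Such a $y'$ lies in $Y_{h+1-(n-1)}$. So $\nm{Post}_\varepsilon(\omega)$ at $(z,y')$ gives $(Q',\tr_{n-1}(x_0,y'),\pi_f)\in X$. For a jump $\omega=(s,Q',f)$, $g_\omega$ holds at $(x_s,y_s)$, and $y_s\in Y_1$. So $\nm{Post}_\varepsilon(\omega)$ at $(z,y_s)$ gives $(Q',\pi_s,\pi_f)\in X$.
\end{proof}

\begin{lem}\label{lembuild}
If the program accepts, then there is a witness for $\varphi_0$ and $\varphi_1$.
\end{lem}
\begin{proof}
Consider triples $(E,\pi,t)$ of a set of tags and two trees. A triple is \emph{blank} if $E=\emptyset$ and $t=(0,\emptyset)$. A \emph{display} consists of at most one flag and a set of triples that contains all blank triples and finitely many others. If there is no flag, we require that no tag occurs. If there is a flag $Q^0$ or $Q^1$, we require the following:
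\begin{itemize}
 \item Each tag occurs in exactly one triple, and no triple has two of $e_1,\dots,e_r$.
 \item The configuration $(Q,t,\pi_1,\dots,\pi_r)$ is true, where $t$ is the third entry of the triple with $e_0$ and $\pi_j$ is the second entry of the triple with $e_j$.
\end{itemize}

We build $\M_\varepsilon$. Its rows are $a^V$ and countably infinitely many unnamed rows. Its columns form a tree with root $i^V$. There is one workspace $z$ for each unnamed row $y$ and each display $D$. It has one holder for each non-blank triple of $D$ and two \emph{spare} holders for each blank triple. If $D$ has a flag $Q^\varepsilon$, choose a clause and guessed trees for its configuration such that all successor configurations are true. Then add one more holder, with the blank triple for $\pi_s$, for each guessed tree $\pi_s$.

Each holder, with triple $(E,\pi,t)$, has one tree column $x$. Using $R_2(x)$ and $p$, we draw in $x$ a copy of $t$ rooted at $y$, and a copy of $\pi$ whose root is the only successor of $a^V$. We call $\pi$ the \emph{stored tree}. Apart from the common root $y$, all nodes drawn below $z$ use distinct unnamed rows. In the other columns, $R_2$ is empty. In row $y$, we put the flag of $D$ on $z$ and the tags $E$ on the holder.

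If the flag is $Q^\varepsilon$, we also execute the chosen clause. We make $m_s$ true in row $a^V$ on the holder of $\pi_s$; these $2r$ holders are distinct. For the step $\omega$, we put $g_\omega$ on a suitable child, or on all children, in the copy of the head. For a jump $\omega=(s,Q',f)$, we put $g_\omega$ on the root of the stored tree of the holder with $m_s$. All these rows differ from each other and from $y$. In each of them, we add exactly the flag and tags that $\nm{Post}_\varepsilon(\omega)$ demands. Variables are false elsewhere. Then $\nm{Inv}_\varepsilon$ holds in all unnamed rows. Since the program accepts, some display has the flag $Q_0^0$. Hence $\varphi_\varepsilon$ holds at $(i^V,a^V)$.

In an unnamed row $y'$, describe a tree column by its stored tree and the tree rooted at $y'$. Describe a holder by its tags and these two trees, and a workspace by its flag and the set of descriptions of its holders. The description of a workspace is always a display. For $y'=y$, it is $D$. Otherwise, at most one of its tree columns uses $y'$, so the spare holders still provide all blank triples. If there is a flag, the configuration shown is one of the true successor configurations. Thus, in both models and in every unnamed row, the descriptions of the workspaces are exactly all displays.

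In row $a^V$, describe a holder or tree column by its stored tree only, and give workspaces a constant description. The root column has a constant description in all rows. Relate two worlds if their columns are equally far from the root, both or neither lie in row $a^V$, and their descriptions agree. By the preceding paragraph, and since every workspace stores every tree, this is a $\sigma$-bisimulation. It relates the two worlds $(i^V,a^V)$.
\end{proof}

\begin{thm}\label{thmtower}
Interpolant existence for HdPL is \textsc{Tower}-complete. Hardness holds with one nominal of each sort, both occurring on both sides.
\end{thm}
\begin{proof}
By Lemmas \ref{lemcrit}, \ref{lemexec}, and \ref{lembuild}, $\varphi_0\rightarrow\neg\varphi_1$ has no interpolant iff the program accepts. Since \textsc{Tower} is closed under complement, hardness follows from Lemma \ref{lemprog}. Theorem \ref{thmupper} gives the upper bound.
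\end{proof}

\begin{cor}\label{corsize}
Some valid implications of HdPL have no interpolant. For those that have one, no elementary function bounds the size of the smallest interpolant.
\end{cor}
\begin{proof}
Apply the constructions of Lemmas \ref{lemlayer} and \ref{lemfinite} to a single model, with $s(w)$ being just the $\Phi$-type. This gives every satisfiable formula a model of elementary size, so validity is decidable in elementary time. If either claim failed, interpolant existence would be elementary too, contrary to Theorem \ref{thmtower}.
\end{proof}

\section{Conclusions and Future Work}

For interpolants that may use any nominal, we have shown that existence is undecidable on product frames and on decreasing frames, and \textsc{Tower}-complete on d-product frames. We close with one more case and the limits of our method.

\subsection{What if Both Dimensions Are Dependent?}

If $R_1$ may also depend on the row, we obtain the indexed frames of \cite{balbiani}. Here the one-dimensional argument by bisimulation products \cite{tencate} applies.

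\begin{prop}
Over the class of all indexed frames, every valid implication has an interpolant.
\end{prop}
\begin{proof}
Lemma \ref{lemcrit} holds with the same proof. Given a witness, take pairs of columns as columns and pairs of rows as rows, so that a world is a pair of worlds. Interpret nominals componentwise. Let $(v,v')$ be a $\dia_k$-successor of $(w,w')$ if this holds in both components and $v\sim v'$. Evaluate the variables of $\varphi$ in the first component and the others in the second. On pairs of bisimilar worlds, the two projections are bisimulations for the symbols of $\varphi$ and of $\psi$, respectively. Hence $\varphi\land\psi$ is satisfiable.
\end{proof}

\subsection{Other Interpolants and More Operators}

One may require the nominals of an interpolant to be common to both sides as well. Our lower bounds hold unchanged for this notion, since both sides contain the same nominals. Theorems \ref{thmupper} and \ref{thmdepth} apply to it only when every nominal occurs on both sides.

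Nishimura \cite{nishimura} also proposes existential operators $E_1$ and $E_2$. Lemma \ref{lemlayer} does not apply when they are present, so our upper bounds do not cover them. We have also not determined the exact complexity of the decidable fragments in Theorem \ref{thmdepth}.

\end{document}
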